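# High-Precision Local Motif Clustering: A Tight Trade-off Between Overlap and Conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local clustering algorithm receives one vertex of an unknown target set. Its output should break few copies of a chosen network motif and should lie almost entirely inside the target. We study how well these two goals can be met together, for a motif on $k$ vertices and a target of motif volume at most $K$ and motif conductance at most $\phi$, where $K\ge\max\{k,1/\phi\}$. First (*Algorithm*), for any $\delta\le\min\{1,1/\ln k\}$, a random seed in the target yields, with probability at least $0.99$, a cluster of motif conductance
$$O\Big(\phi\cdot\frac{k\log K}{\delta\log k}\Big).$$
The expected fraction of the output lying outside the target is at most $\delta$. The target need not be well connected. Given access to the motif instances at each vertex, the running time is polynomial in $K/\delta$, with a large exponent that does not depend on $k$. Second (*Optimality*), for $k$-cliques this bound is optimal up to an absolute constant, even with unlimited computation, when $\delta\le1/40$, $K\ge\max\{k^2,4/\phi^2\}$, and the expression inside the $O(\cdot)$ is at most $1/k$. Third (*Generalization*), all outputs belong to one random clustering that approximately refines each target.

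**CCS Concepts:** Mathematics of computing → Graph algorithms; Information systems → Clustering

**Additional Key Words and Phrases:** Local clustering, motif conductance, flux-limited diffusion

## 1 INTRODUCTION

Many communities are better described by triangles, cycles or stars than by edges. When the network is large, one would like to find such a community from a single member while reading only a small part of the data. Low conductance alone does not make the answer useful, because a set can have a small boundary and still consist mostly of vertices from other communities. An overlap guarantee rules this out.

Zhou et al. [1] give such a guarantee for their algorithm HOSPLOC. Their Theorem 1 concerns a target $C$ whose high-order conductance is at most inverse-logarithmic in the volume of the graph. If the seed lies in a diffusion core of $C$, and if the algorithm returns a set $S$ (of edge volume at least $2^b$), then $S\cap C$ has edge volume at least $2^{b-1}$. The theorem does not bound the size of the core, the chance of returning a set, or the motif conductance of $S$. The accompanying time bound has a factor $2^{bk}$.

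The strongest earlier guarantees we know for arbitrary targets come from running PageRank or evolving sets on a motif-weighted graph [2, 3, 4]. They achieve a constant overlap fraction, with conductance of order $\sqrt{k\phi\log K}$ at best. This leaves three questions. (*Q1. Algorithm*) Can the square root be removed while keeping the output inside the target? (*Q2. Optimality*) What loss in conductance does the overlap requirement force, and how does it depend on the order of the motif? (*Q3. Generalization*) Can the answers for different seeds be made consistent?

Our contributions are as follows.

1. **Algorithm and Analysis.** For $\delta\le\min\{1,1/\ln k\}$ and any fixed success probability below one, our algorithm INCUT has expected error $\delta$ and loses a factor $O(k\log K/(\delta\log k))$ in conductance (Theorem 1). In particular, any fixed error can be reached with conductance $O(k\phi\log K)$. This is the square of the earlier bound. The algorithm is local (Lemma 7), although much slower than the nearly linear diffusion methods.
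2. **Optimality.** For clique motifs, the dependence on $k$, $K$ and $\delta$ is simultaneously optimal in the parameter range given in the abstract (Theorem 2).
3. **Generalizations.** We obtain a core of good seeds carrying half of the target's volume, recovery of well-connected targets, and a consistent clustering of the graph.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 develops the algorithm, Section 5 gives consequences, and Section 6 proves the lower bound. Section 7 concludes. The results are theoretical, and we report no experiments.

## 2 RELATED WORK

### 2.1 Local Clustering on Graphs and Motifs

Local partitioning began with Nibble [5] and was sharpened using PageRank [2] and evolving sets [3]. These methods combine overlap with a square-root conductance bound. Recent work accelerates the PageRank computation while retaining that bound [6]. Andersen, Oveis Gharan, Peres and Trevisan [7] obtain conductance $O(\sqrt{\phi/\eta})$ with output volume $O(K^{1+\eta})$, so their output need not lie mostly inside the target.

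HOSPLOC [1] and the method of Yin et al. [4] extend local clustering to motifs. Hyper-flow diffusion [8, 9] has a square-root guarantee independent of hyperedge size, for seed sets covering a constant fraction of the target. Flow methods [10, 11] give stronger guarantees when the target is internally well connected. The pair classifier of Kapralov and Kochetkova [12] also assumes internal expansion. Theorem 1 uses one seed and makes no such assumption.

### 2.2 Decompositions and Nonlinear Diffusions

Expander decompositions approximately refine all sparse cuts, and can be computed globally with nearly logarithmic overhead [13]. The hypercube is the standard obstruction to a smaller overhead, and our lower bound uses its $k$-ary analogue. Partition oracles give local access to decompositions of restricted classes, such as minor-free graphs [14, 15].

Several of our tools come from earlier work. Our diffusion discretizes the stationary transparent-media equation [16], which is related to inverse mean curvature flow [17]. Dividing test functions by the solution follows Moser [18]. Exploring only saturated vertices follows local flow algorithms [10]. Random priorities are used as in [14, 19]. We split regions with the exponential shifts of Miller, Peng and Xu [20] and the intersection estimate of [21], here with radii that vary between vertices. Converting distance guarantees into congestion guarantees by multiplicative weights is Räcke's idea [22].

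## 3 PROBLEM DEFINITION

Let $G=(V,E)$ be a finite graph and $\mathbb N$ a motif on $k\ge2$ vertices. An *instance* is a $k$-set of vertices forming $\mathbb N$. We ignore vertices that lie in no instance. For a function $g$ on vertices, write $g(S)=\sum_{v\in S}g(v)$.

**Table 1. Symbols**

| Symbol | Meaning |
|---|---|
| $\mu(v)$ | number of instances containing $v$ |
| $\mu(S)$ | motif volume of $S$ |
| $\mathrm{cut}(S)$ | number of instances meeting both $S$ and $V\setminus S$ |
| $\Phi(S)$ | motif conductance $\mathrm{cut}(S)/\mu(S)$ |
| $\mathrm{err}_C(S)$ | $\mu(S\setminus C)/\mu(S)$, with $\mathrm{err}_C(\emptyset)=0$ |

When $\mu(S)\le\mu(V)/2$, the high-order conductance of [1] equals $k\Phi(S)$. This normalization does not affect approximation factors.

A *$(\phi,K)$-target* is a nonempty set $C$ with $\mu(C)\le K$ and $\Phi(C)\le\phi$. We write $v\sim C$ when $v\in C$ is drawn with probability $\mu(v)/\mu(C)$.

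**Problem 1.** *Local Motif Cut Inside a Target*

**Input:** *the parameters $\phi,K$ and a seed $v\sim C$, where $C$ is an unknown $(\phi,K)$-target.*

**Output:** *a set $S$ for which both $\Phi(S)$ and $\mathrm{err}_C(S)$ are small.*

As in [1], the motif tensor is part of the input. We can read $\mu(v)$ in constant time and list the instances containing $v$ in time $O(k\mu(v))$. Arithmetic operations and draws from uniform or truncated exponential distributions have unit cost.

## 4 PROPOSED ALGORITHM

The algorithm has two stages. The first forms small disjoint regions that cover most of each target and have little boundary inside it. A region may still extend far outside the target. The second stage splits each region into clusters whose vertices can be routed together with low congestion. A target with a small boundary cannot substantially divide such clusters.

### 4.1 Background: The Motif Graph

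For $x\ne y$, let $w(x,y)$ be the number of instances containing both, divided by $k-1$. In this section, edges and components refer to this weighted graph, and $\sum_{xy}$ runs over its unordered edges. Write $w(A,B)$ for the total weight between disjoint sets, and $\partial(S)=w(S,V\setminus S)$. An instance with $i$ vertices in $S$ contributes $i(k-i)/(k-1)$ to $\partial(S)$. Hence
$$\sum_y w(x,y)=\mu(x),\qquad \partial(S)\le \tfrac k2\,\mathrm{cut}(S).\tag{1}$$

Throughout Sections 4 and 5 we assume
$$K\ge k\text{ is an integer},\quad 1/K\le\phi\le1,\quad 0<\varepsilon\le1,\quad 0<\delta\le\min\{1,1/\ln k\}.\tag{2}$$
If $\phi<1/K$, a target cuts no instance, and the component of the seed solves the problem exactly. Set
$$\alpha=\frac1K,\qquad \theta=\frac1{32K^6},\qquad \theta'=\frac{\theta^6}8,\qquad \Lambda=1+\ln\frac1{\theta'}=O(\log K),$$
$$\lambda=\frac{12k\phi}{\varepsilon},\qquad \gamma=\frac\varepsilon{12},\qquad L=\frac{k\Lambda}{\ln k},\qquad \psi=\frac{10^4L\phi}{\varepsilon^2\delta}.$$

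### 4.2 Flux-Limited Diffusion

In our diffusion, the flux along an edge with unequal endpoint values is the larger value, however small the difference between them.

**Definition 1 (Diffusion Profile).** The profile $m_z$ of a vertex $z$ is zero outside the component of $z$. Let $U$ initially be that component. While $U\neq\emptyset$, define, for $x\in U$ and $S\subseteq U$,
$$s(x)=\alpha\mathbf 1_{x=z}+\sum_{y\notin U}w(x,y)m_z(y),\qquad \mathrm{cap}(S)=w(S,U\setminus S)+\alpha\mu(S).$$
Let $t$ be the maximum of $s(S)/\mathrm{cap}(S)$ over nonempty $S\subseteq U$. Give the largest maximizer the value $m_z=t$ and remove it from $U$.

Connectivity gives $t>0$. The function $t\cdot\mathrm{cap}-s$ is nonnegative and submodular, so its zero sets are closed under union. Thus the largest maximizer exists.

**Lemma 1 (Conservation).** *For $m=m_z$ there is an antisymmetric function $j$ on edges such that $j(x,y)=m(x)$ if $m(x)>m(y)$, $|j(x,y)|\le m(x)$ if $m(x)=m(y)$, and*
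$$\sum_yw(x,y)j(x,y)+\alpha\mu(x)m(x)=\alpha\mathbf 1_{x=z}\quad\text{for all }x.\tag{3}$$
*Consequently, $\sum_x\mu(x)m(x)=1$, $m\le1$, and $m(z)\ge\alpha/(2\mu(z))$.*

*Proof.* Consider a step that removes $S$ with value $t$. For $S'\subseteq U\setminus S$, subtract $s(S)=t\,\mathrm{cap}(S)$ from $s(S\cup S')\le t\,\mathrm{cap}(S\cup S')$. This gives
$$s(S')+t\,w(S,S')\le t\big[w(S',U\setminus(S\cup S'))+\alpha\mu(S')\big].$$
So the next value is at most $t$, and we may put $j(x,y)=t$ for $x\in S$ and $y\in U\setminus S$.

To satisfy (3), each $x\in S$ must send a net amount $r(x)=s(x)-t\,w(x,U\setminus S)-t\alpha\mu(x)$ within $S$. We have $r(S)=0$. For $A\subseteq S$, the inequality $s(A)\le t\,\mathrm{cap}(A)$ says that $r(A)\le t\,w(A,S\setminus A)$. By the max-flow min-cut theorem, the required flow exists with capacities $tw$. This defines $j$ inside $S$.

Summing (3) gives $\sum_x\mu(x)m(x)=1$, and hence $m\le 1$. Since $j(x,y)\le m(x)$ on every edge, (3) at $z$ gives $\alpha\le(1+\alpha)\mu(z)m(z)$. □

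For $F:V\to\mathbb R$ and an edge in the component of $z$, put
$$T_z^F(x,y)=j(x,y)\Big(\frac{F(x)}{m(x)}-\frac{F(y)}{m(y)}\Big).$$
This is symmetric in $x,y$, and
$$T_z^F=F(x)-F(y)\frac{m(x)}{m(y)}\ \text{ if }m(x)>m(y),\qquad |T_z^F|\le|F(x)-F(y)|\ \text{ if }m(x)=m(y).\tag{4}$$
Multiplying (3) by $F(x)/m(x)$ and summing over the component yields
$$\sum_{xy}w(x,y)T_z^F(x,y)=\alpha\frac{F(z)}{m(z)}-\alpha\sum_x\mu(x)F(x).\tag{5}$$

The next lemma lets a vertex find all sources whose profiles reach it.

**Lemma 2 (Reciprocity).** *For all $z,u\in V$, we have $m_z(u)\ge m_u(z)^6/8$.*

*Proof.* We may assume that $z,u$ share a component. Write $a=m_z$, $b=m_u$ and $F=a^{1/3}b^2$. We claim that $T_z^F\le2T_u^F$ on every edge. If both $a$ and $b$ are constant on the edge, both sides vanish. Otherwise, orient the edge so that one of the following cases holds. Put $\rho=(a(x)/a(y))^{1/3}\ge1$ and apply (4).

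*Case 1: $a(x)\ge a(y)$ and $b(x)>b(y)$.* Let $\tau=b(x)/b(y)$, and scale $F$ so that $F(x)=\rho\tau^2$ and $F(y)=1$. Then $T_z^F\le\rho\tau^2-\rho^3$ and $T_u^F=\rho\tau^2-\tau$. Therefore
$$2T_u^F-T_z^F\ge\rho\tau^2+\rho^3-2\tau\ge(\tau-1)^2\ge0.$$

*Case 2: $a(x)>a(y)$ and $b(x)\le b(y)$.* Let $\tau=b(y)/b(x)$, and scale $F$ so that $F(x)=\rho$ and $F(y)=\tau^2$. Then $T_z^F=\rho-\rho^3\tau^2$ and $T_u^F\ge\tau^2-\rho\tau$. Therefore
$$2T_u^F-T_z^F\ge\tau^2(2+\rho^3)-\rho(2\tau+1)\ge0,$$
because $2+\rho^3\ge3\rho$ and $2\tau+1\le3\tau^2$.

Sum the claim with weights $w$ and use (5). Since $F\ge0$, we get $F(z)/a(z)\le2F(u)/b(u)$. As $a,b\le1$, this implies $b(z)^2\le2a(u)^{1/3}$. Cubing proves the lemma. □

### 4.3 Anchored Sets

**Definition 2 (Anchors).** Let $N_z=\{x:m_z(x)\ge\theta\}$. Let $M_z$ be the largest minimizer of the submodular function $\partial(S)-\lambda\mu(S)$ over $S\subseteq N_z$. The *anchors* of $x$ form the set $\mathcal A(x)=\{z:x\in M_z\}$.

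Lemmas 1 and 2 give
$$\mu(M_z)\le1/\theta,\qquad \mathcal A(x)\subseteq\{z:m_x(z)\ge\theta'\},\qquad |\mathcal A(x)|\le1/\theta'.\tag{6}$$

**Lemma 3 (Coverage).** *In any $(\phi,K)$-target $C$, the vertices without an anchor have volume at most $\varepsilon\mu(C)/4$.*

*Proof.* For $z,x\in C$, put
$$Z(x)=\sum_{u\in C}m_u(x)^{1/4},\qquad f_z(x)=m_z(x)^{1/4}/Z(x),$$
and let $f_z$ vanish outside $C$. Then $\sum_{z\in C}f_z=\mathbf 1_C$. We first bound the total variation of these functions.

Fix an edge $xy$ inside $C$ with $Z(x)\ge Z(y)$. Only sources $z$ in its component contribute. For these, let $\rho_z=m_z(x)/m_z(y)$ and
$$H_z=f_z(y)(\rho_z-1)_++f_z(x)(\rho_z^{-1}-1)_+.$$
We have $f_z(x)-f_z(y)\le f_z(y)(\rho_z^{1/4}-1)\le H_z/4$. Since the $f_z$ sum to one at both endpoints,
$$D_{xy}:=\sum_z|f_z(x)-f_z(y)|=2\sum_z(f_z(x)-f_z(y))_+\le\tfrac12\sum_zH_z.$$
By (4), $T_z^{f_z}(x,y)\le|f_z(x)-f_z(y)|-H_z$. Hence $\sum_zT_z^{f_z}(x,y)\le-D_{xy}$.

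For an edge with $x\in C$ and $y\notin C$, we have $\sum_zT_z^{f_z}(x,y)\le\sum_zf_z(x)=1$. Summing (5) over $z\in C$ therefore gives $\sum_{xy\subseteq C}w(x,y)D_{xy}\le\partial(C)+\alpha\mu(C)$. Add the boundary edges and write total variation as an integral over level sets. By (1) and $\alpha\le\phi$,
$$\sum_{z\in C}\int_0^1\partial(\{f_z>t\})\,dt\le2\partial(C)+\alpha\mu(C)\le\tfrac32k\phi\mu(C).\tag{7}$$

If $f_z(x)>1/(2K)$, then $m_z(x)>m_x(x)/(2K)^4\ge\theta$ by Lemma 1. So $\{f_z>t\}\subseteq N_z$ whenever $t\ge1/(2K)$. For any $X\subseteq N_z$, the choice of $M_z$ implies
$$\lambda\mu(X\setminus M_z)\le\partial(M_z\cup X)-\partial(M_z)\le\partial(X).$$
Finally, $|C|\le K$ gives $\sum_z(f_z(x)-1/(2K))_+\ge1/2$ for each $x\in C$. The set $C_0$ of anchorless vertices of $C$ thus satisfies
$$\frac{\mu(C_0)}2\le\sum_{z\in C}\int_{1/(2K)}^1\mu(\{f_z>t\}\setminus M_z)\,dt\le\frac{3k\phi\mu(C)}{2\lambda}=\frac{\varepsilon\mu(C)}8.\qquad\square$$

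### 4.4 Random Regions

Give all vertices independent uniform priorities. Each vertex with an anchor chooses its anchor of least priority. Vertices making the same choice form a *region*. By (6), every region has volume at most $1/\theta$. Let $\beta(x)=w(x,V\setminus P)$ if $x$ lies in the region $P$, and $\beta(x)=0$ if $x$ has no anchor.

**Lemma 4 (Region Boundary).** *Every $(\phi,K)$-target satisfies $\mathbb E\,\beta(C)\le3\Lambda\lambda\mu(C)$.*

*Proof.* Let $c(x)=|\mathcal A(x)|$. Define $F(x)=(1+\ln c(x))/c(x)$ if $x\in C$ and $c(x)\ge1$, and $F(x)=0$ otherwise. By (6), $c(x)F(x)\le\Lambda$.

For $A\subseteq M_z$, comparing $M_z$ with $M_z\setminus A$ gives
$$w(A,V\setminus M_z)-w(A,M_z\setminus A)\le\lambda\mu(A).$$
Apply this to $A=\{x\in M_z:F(x)>t\}$, integrate over $t\ge0$, and sum over $z\in V$. The result is
$$\sum_{xy}w(x,y)R_{xy}\le\Lambda\lambda\mu(C),\qquad R_{xy}=aF(x)+bF(y)-s|F(x)-F(y)|.$$
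Here $a$, $b$ and $s$ count the anchors of $x$ only, of $y$ only, and of both.

Suppose $x,y\in C$ and $c(x)\ge c(y)\ge1$. Then $F(x)\le F(y)$, and
$$R_{xy}=\ln\frac{c(x)}{c(y)}+2bF(y)\ge\frac{a-b}{c(x)}+\frac{2b}{c(x)}\ge\frac{a+b}{a+b+s}.$$
The last expression is the probability that $x$ and $y$ lie in different regions. If $x,y\in C$ and exactly one has an anchor, then $R_{xy}\ge1$. If neither has one, then $R_{xy}=0$. Edges leaving $C$ have $R_{xy}\ge-\Lambda$, and edges outside $C$ have $R_{xy}=0$. Hence
$$\mathbb E\,\beta(C)\le\partial(C)+2\Lambda\big(\lambda\mu(C)+\partial(C)\big).$$
The lemma follows because $\partial(C)\le\lambda\mu(C)/24$. □

### 4.5 High-Order Splitting of a Region

Fix a region $P$. Each instance having more than $k/2$ vertices in $P$ gives a *trace*, namely its intersection with $P$. Traces are counted with multiplicity. An instance gives a trace in at most one region.

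For $S\subseteq P$, let $\mathrm{cut}_P(S)$ count the traces meeting both $S$ and $P\setminus S$. Then
$$\mathrm{cut}(S)\le\mathrm{cut}_P(S)+2\beta(S).\tag{8}$$
Indeed, consider an instance cut by $S$ that has $i$ vertices in $P$. If $i\le k/2$, it contributes at least $1/2$ to $\beta(S)$. If $i>k/2$ and its trace is not cut, the trace lies in $S$ and $i<k$. The instance then contributes $i(k-i)/(k-1)\ge1$.

Call a nonempty $S\subseteq P$ *sparse* if $\mathrm{cut}_P(S)+2\beta(S)\le\psi\mu(S)$. By (8), sparse sets have $\Phi(S)\le\psi$.

**Definition 3 (Plan).** A *plan* consists of disjoint sparse subsets of $P$, called clusters, together with a path from every vertex of $P$. A path moves between vertices of a common trace, uses each trace at most once, and may have no steps. All paths from one cluster end at the same vertex. Vertices in no cluster are *discarded*.

The *load* of a trace is the volume of the vertices whose paths use it. The *load* of a vertex $u$ is the volume of the discarded vertices whose paths end at $u$. We call vertices and traces *resources*, and give them budgets
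$$B(u)=\gamma\mu(u)+\frac{4\beta(u)}\psi,\qquad B(e)=B_0:=\frac{64L}{\gamma\psi}.$$

**Lemma 5 (Priced Plans).** *Given positive prices $p(i)$ on the resources, one can sample in time polynomial in $K$ a plan with*
$$\mathbb E\sum_ip(i)\,\mathrm{load}(i)\le\sum_ip(i)B(i).$$

*Proof.* Let $\mathrm{dist}$ be the shortest-path distance, possibly infinite, in which using a trace $e$ costs $p(e)$. Put
$$y(v)=\min_{u\in P}\{p(u)+\mathrm{dist}(u,v)\},\qquad h_z(v)=\min\Big\{1,\frac{\mathrm{dist}(z,v)}{\gamma y(v)}\Big\}.$$
Then $0<y(v)\le p(v)$, and $y$ is 1-Lipschitz.

Draw independent exponential variables $\xi_z$ of mean one for $z\in P$, conditioned on all being less than $\Lambda$. This event has probability at least $1-|P|e^{-\Lambda}\ge1/2$. Assign $v$ to the center $z$ with the highest *score* $\xi_z-\Lambda h_z(v)$. The center $v$ itself has nonnegative score, so the winner satisfies $\mathrm{dist}(z,v)<\gamma y(v)$. It follows that $y$ varies within a part by a factor at most $(1+\gamma)/(1-\gamma)\le2$.

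Keep the sparse parts as clusters, and route their vertices to their centers along shortest paths. This costs at most $\gamma\sum_v\mu(v)p(v)$. Route each discarded vertex $v$ along a shortest path to a minimizer in the definition of $y(v)$. This costs $\mu(v)y(v)$, including the price of the endpoint.

Let $y_e^-$ and $y_e^+$ be the minimum and maximum of $y$ on a trace $e$. A part $S$ that is not sparse has
$$\sum_{v\in S}\mu(v)y(v)\le2\mu(S)\min_Sy\le\frac2\psi\Big(\sum_{e\text{ cut by }S}y_e^++2\sum_{v\in S}\beta(v)p(v)\Big).$$
It therefore suffices to show that the number $X_e$ of parts cutting $e$ satisfies
$$y_e^+\,\mathbb EX_e\le32Lp(e)/\gamma.\tag{9}$$

If $p(e)>y_e^-$, then $y_e^+\le2p(e)$ and $X_e\le k\le L$, which gives (9). Otherwise $y_e^+\le2y_e^-$. For $u,v\in e$ with $h_z(u)<1$,
$$\mathrm{dist}(z,v)\le\gamma y(u)h_z(u)+p(e)\le\gamma y(v)h_z(u)+2p(e).$$
Thus $h_z(v)\le h_z(u)+2p(e)/(\gamma y_e^-)$, and this also holds when $h_z(u)=1$. Each score therefore varies on $e$ by at most $\Delta/2$, where $\Delta=4\Lambda p(e)/(\gamma y_e^-)$.

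Fix $u\in e$, and let $Y_e$ be the number of parts meeting $e$. At $u$, the center of each such part scores within $\Delta$ of the maximum. For unconditioned draws we have, as in [21],
$$\Pr[Y_e\ge i+1]\le(1-e^{-\Delta})^i.$$
To see this, condition on the $(i+1)$st highest score at $u$ and on which $i$ scores exceed it. By memorylessness, their excesses are independent, and each stochastically dominates an exponential variable of mean one. All $i$ excesses must be at most $\Delta$.

Summing over $i$, and using $Y_e\le k$ and the convexity of the exponential on $[0,\ln k]$, gives
$$\mathbb E[Y_e-1]\le\min\{k-1,\,e^\Delta-1\}\le k\Delta/\ln k.$$
Now $X_e\le2(Y_e-1)$, and conditioning at most doubles the expectation. So $\mathbb EX_e\le4k\Delta/\ln k=16Lp(e)/(\gamma y_e^-)$, which proves (9). □

**Lemma 6 (Balanced Plans).** *In time $(K/(\varepsilon\delta))^{O(1)}$ one can sample a plan with $\mathbb E\,\mathrm{load}(i)\le3B(i)$ for every resource $i$.*

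*Proof.* There are at most $2/\theta$ resources, and every load is at most $1/\theta$. Every budget is at least $\varepsilon\delta/14$, since $B(u)\ge\gamma$ and $B_0=0.0768\,\varepsilon\delta/\phi$. Put $W=14/(\theta\varepsilon\delta)$ and $T=\lceil W\ln(2/\theta)\rceil$.

Start with weights $q_i=1$. In round $t=1,\dots,T$, apply Lemma 5 with prices $q_i/B(i)$. Then multiply $q_i$ by $1+x_{i,t}$, where $x_{i,t}=\mathrm{load}(i)/(WB(i))\in[0,1]$.

Conditional on the past, a round multiplies the total weight by at most $1+1/W$ in expectation. The final weights thus satisfy $\mathbb E\sum_iq_i\le(2/\theta)e^{T/W}\le e^{2T/W}$. Also $q_i\ge2^{\sum_tx_{i,t}}$. Jensen's inequality gives $\mathbb E\sum_tx_{i,t}\le2T/(W\ln2)\le3T/W$. Return the plan of a uniformly random round. □

### 4.6 Local Motif Cut Inside a Target

Apply Lemma 6 independently to every region, and let $\mathcal D$ be the family of all resulting clusters. This random family depends on neither a target nor a seed. Algorithm 1 computes just the member containing the seed, drawing priorities when they are first needed.

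**ALGORITHM 1:** INCUT

```
Input:  seed v and parameters K, φ, ε, δ satisfying (2).
Output: a cluster S(v), or ∅.
1: Compute the anchors of v. If there are none, return ∅.
2: Let z be the anchor of v with least priority.
3: Compute the anchors of every vertex of M_z.
4: Let P consist of the vertices of M_z whose least-priority anchor is z.
5: Sample a plan for P using Lemma 6.
6: Return the cluster containing v, or ∅ if v is discarded.
```

**Theorem 1 (Effectiveness of INCUT).** *Assume (2). The members of $\mathcal D$ are disjoint, and each has motif conductance at most*
$$\psi=O\Big(\frac{\phi\,k\log K}{\varepsilon^2\,\delta\log k}\Big),$$
*with an absolute implied constant. For every $(\phi,K)$-target $C$,*
$$\mathbb E\,\mu\Big(C\setminus\bigcup_{S\in\mathcal D}S\Big)\le\varepsilon\mu(C),\qquad \mathbb E\sum_{S\in\mathcal D}\min\{\mu(S\cap C),\mu(S\setminus C)\}\le\delta\mu(C).\tag{10}$$
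*In particular, for $v\sim C$, we have $\Pr[S(v)\neq\emptyset]\ge1-\varepsilon$ and $\mathbb E\,\mathrm{err}_C(S(v))\le\delta$.*

*Proof.* Disjointness holds by construction, and the conductance bound follows from (8).

Let $H$ be the total load on traces meeting both $C$ and $V\setminus C$. Over all regions there are at most $\mathrm{cut}(C)$ such traces. Applying Lemma 6 conditionally on the regions gives
$$\mathbb EH\le3B_0\,\phi\mu(C)\le\varepsilon\delta\mu(C)/4.\tag{11}$$

The path of a discarded vertex of $C$ either ends in $C$ or uses one of these traces. By Lemma 6, the expected discarded volume in $C$ is at most
$$3\gamma\mu(C)+\frac{12\,\mathbb E\beta(C)}\psi+\mathbb EH.$$
The first term is $\varepsilon\mu(C)/4$. By Lemma 4, the second is at most $0.0432\,\varepsilon\delta(\ln k)\mu(C)\le\varepsilon\mu(C)/4$. The third is at most $\varepsilon\mu(C)/4$ by (11). Adding the anchorless vertices, bounded in Lemma 3, proves the first part of (10).

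Now consider a cluster $S$. If the common endpoint of its paths lies in $C$, every path from $S\setminus C$ contributes to $H$. Otherwise every path from $S\cap C$ does. So the sum in (10) is at most $H$, and (11) proves the second part.

Finally, for $v\sim C$, the probability of an empty output is the expected uncovered fraction of $C$, and
$$\mathbb E\,\mathrm{err}_C(S(v))=\frac1{\mu(C)}\,\mathbb E\sum_{S\in\mathcal D}\frac{\mu(S\cap C)\,\mu(S\setminus C)}{\mu(S)}\le\delta.\qquad\square$$

**Lemma 7 (Efficiency of INCUT).** *For every seed, INCUT runs in time $(K/(\varepsilon\delta))^{O(1)}$. The exponent is absolute, and the bound does not depend on the size of $G$.*

*Proof.* We first show that, for $0<\tau\le1$, the set $\{m_z\ge\tau\}$ can be found in time $(K/\tau)^{O(1)}$. Follow Definition 1 until the next value is below $\tau$. The removed vertices have volume at most $1/\tau$. So there are at most $1+1/\tau$ steps, and we can afford to list the instances of the removed vertices and compute $s$. Summing (3) over those vertices shows that $s(U)\le\alpha$.

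For one step, consider the network on $U$ with source arcs of capacity $s(x)$, edge capacities $\tau w$, and sink arcs of capacity $\tau\alpha\mu(x)$. The source sides of its minimum cuts are the minimizers of $g=\tau\cdot\mathrm{cap}-s$.

Start with $R=\emptyset$. Augment the current flow to a maximum flow using only source arcs, sink arcs and edges incident to $R$. Add to $R$ every vertex whose sink arc is saturated, and repeat until $R$ stops growing. Augmentation never reduces the flow on a sink arc, so $\mu(R)\le s(U)/(\tau\alpha)\le1/\tau$ throughout.

The final flow is maximum in the whole network. Otherwise an augmenting path would have to visit a vertex outside $R$, and it could go to the sink from the first such vertex, using only permitted edges. Every vertex on the source side of a minimum cut has a saturated sink arc. Hence every minimizer of $g$ lies in $R$.

Let $S^*$ be the next set in Definition 1, and suppose its value $t$ is at least $\tau$. For $A\subseteq S^*$,
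$$g(A)\ge-(1-\tau/t)\,s(A)\ge-(1-\tau/t)\,s(S^*)=g(S^*).$$
If $X$ minimizes $g$, submodularity gives $g(X\cup S^*)\le g(X)+g(S^*)-g(X\cap S^*)\le g(X)$. Thus $S^*\subseteq R$. It is therefore enough to maximize $s/\mathrm{cap}$ over subsets of $R$, a ratio problem solved in polynomial time by parametric minimum cuts [23]. We stop if no nonempty subset has ratio at least $\tau$.

By (6), we find $\mathcal A(x)$ by listing $\{m_x\ge\theta'\}$ and computing $N_z$ and $M_z$ for each listed $z$. Given $N_z$, finding $M_z$ takes one minimum cut. INCUT needs the anchors of at most $1+1/\theta$ vertices and one application of Lemma 6. □

*Remark 1.* The exponent is large, since $1/\theta'=2^{33}K^{36}$, and we have not optimized it. Unlike the exponent in the time bound of [1], it does not grow with $k$.

## 5 GENERALIZATIONS AND APPLICATIONS

### 5.1 A Large Core of Good Seeds

**Corollary 1.** *Let $0<\eta\le\min\{1/3,1/\ln k\}$, and run INCUT with $\varepsilon=1/16$ and $\delta=\eta/16$. Every $(\phi,K)$-target $C$ has a subset $C^*$ with $\mu(C^*)\ge\mu(C)/2$ and the following property. For each $v\in C^*$, with probability at least $3/4$, the output $S$ contains $v$ and satisfies*
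$$\mu(S\cap C)\ge(1-\eta)\mu(S),\qquad \Phi(S)\le\psi=O\Big(\frac{\phi\,k\log K}{\eta\log k}\Big).$$

*Proof.* By Theorem 1 and Markov's inequality, a seed $v\sim C$ fails with probability at most $1/8$. The seeds whose failure probability exceeds $1/4$ therefore carry at most half of the volume. □

In particular, a successful output of volume at least $2^b$ has overlap at least $(1-\eta)2^b$. This strengthens the conclusion of [1, Theorem 1], with overlap measured here in motif volume.

### 5.2 Recovery of Well-Connected Targets

**Corollary 2.** *In Corollary 1, suppose that for every $A\subseteq C$, at least $(\psi/\eta)\min\{\mu(A),\mu(C\setminus A)\}$ instances meet both $A$ and $C\setminus A$. Then every successful output satisfies $\mu(S\triangle C)\le3\eta\mu(C)$.*

*Proof.* Take $A=S\cap C$. Since $\mathrm{cut}(S)\le\psi\mu(S)$, the minimum is at most $\eta\mu(S)$. This is less than $\mu(S\cap C)$, so $\mu(C\setminus S)\le\eta\mu(S)$. Hence $\mu(S\triangle C)\le2\eta\mu(S)\le3\eta\mu(C)$. □

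### 5.3 Consistent Clustering and Other Networks

If priorities and plans are stored, all calls to INCUT answer according to the same family $\mathcal D$. For a target $C$, let $\widehat C$ be the union of the clusters having more than half of their volume in $C$. By (10),
$$\mathbb E\,\mu(\widehat C\triangle C)\le(\varepsilon+\delta)\mu(C).$$
Thus each target is close, in expectation, to a union of clusters chosen without knowing it.

The proofs use only that instances are $k$-sets. They apply unchanged to the instances of a motif in a directed, signed or multipartite network.

## 6 OPTIMALITY RESULTS

An algorithm does not know which target produced its seed. We show that this uncertainty alone forces the loss in Theorem 1.

**Theorem 2 (Lower Bound).** *Let $k\ge2$, $\phi>0$, $0<\delta\le1/40$ and $K\ge\max\{k^2,4/\phi^2\}$, and suppose that*
$$\Psi:=\frac{\phi\,k\ln K}{\delta\ln k}\le\frac1k.$$
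*There is a graph with the following property for the $k$-clique motif. Assign to each vertex $v$ any random set $S(v)$ that is either empty or has $\Phi(S(v))\le\Psi/2560$. Then some $(\phi,K)$-target $C$ with $\mu(C)\le\mu(V)/2$ satisfies, for $v\sim C$,*
$$\Pr[S(v)\ne\emptyset]<1/2\qquad\text{or}\qquad\mathbb E\,\mathrm{err}_C(S(v))>\delta.$$

*Proof.* Put
$$n=\Big\lfloor\frac{\ln K}{2\ln k}\Big\rfloor,\qquad q=\Big\lfloor\frac1{40\delta}\Big\rfloor,\qquad J=\Big\lceil\frac2{qk^2\phi}\Big\rceil,\qquad D=n+Jk.$$
The assumption on $\Psi$ gives $2/(qk^2\phi)\ge160n$. Hence $nk\le D\le4/(qk\phi)$. Since $n\ge\ln K/(4\ln k)$ and $q\ge1/(80\delta)$,
$$qDk^n\le\frac2\phi\sqrt K\le K,\qquad \frac n{2D}\ge\frac\Psi{2560}.\tag{12}$$

*The graph.* Take the points of $[k]^n$ as *hubs*, and join two hubs when they differ in exactly one coordinate. Attach to each hub $J$ *petals*, each a $k$-clique consisting of the hub and $k-1$ new vertices. The $k$-cliques of this graph are exactly the petals and the axis-parallel lines. A hub and its petals form a *block* of volume $D$, which we identify with the hub. Let $G$ consist of $2q$ disjoint copies of this graph.

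*The targets.* Choose uniformly one of the first $q$ copies, a coordinate $i$, and a set $A\subseteq[k]$ of size $\lceil k/2\rceil$. Let $C$ consist of the first $q$ copies, except for the blocks $y$ in the chosen copy with $y_i\notin A$. All these sets have the same volume, which lies between $qDk^n/2$ and $qDk^n$. Each cuts $k^{n-1}$ instances. So $\Phi(C)\le2/(qDk)\le\phi$, and $C$ is a target by (12).

Fix a block $x$ in the first $q$ copies. Let $d(y)$ be the fraction of coordinates in which $y$ differs from $x$ if they lie in the same copy, and let $d(y)=1$ otherwise. Then
$$\Pr_C[x\in C,\ y\notin C]\ge d(y)/(4q).\tag{13}$$
Within the same copy, this probability is $d(y)\lceil k/2\rceil\lfloor k/2\rfloor/(qk(k-1))$. It is at least $1/(3q)$ for another of the first $q$ copies, and at least $1/2$ for the remaining copies.

*Sparse sets lie far from the seed.* Let $S$ be nonempty with $\Phi(S)\le n/(2D)$. Suppose it cuts $\ell$ lines and $p$ petals, and let $Y$ be its set of hubs.

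On each line of direction $i$ in the copy of $x$, give the point with $y_i=x_i$ the sign $+1$ and the other points the sign $-1$. The signs of the points of $Y$ on a line sum to at most one, and to at most zero if the line is not cut. A hub $y$ in this copy receives total sign $n(1-2d(y))$. Hubs in other copies have $1-2d(y)<0$. Therefore
$$n\sum_{y\in Y}(1-2d(y))\le\ell.$$

Let $s_y$ be the volume of $S$ in block $y$. A petal vertex separated from its hub belongs to a cut petal, so $\sum_y|s_y-D\mathbf 1_Y(y)|\le kp$. Using $k\le D/n$,
$$\sum_ys_y(1-2d(y))\le\frac Dn\ell+kp\le\frac Dn\,\mathrm{cut}(S)\le\frac{\mu(S)}2.$$
Thus $\sum_ys_yd(y)\ge\mu(S)/4$. By (13), every seed $v$ in block $x$ satisfies
$$\mathbb E_C\big[\mathbf 1_{v\in C}\,\mathrm{err}_C(S)\big]\ge1/(16q).\tag{14}$$

*Averaging.* By (12), inequality (14) applies to every nonempty output from a seed in the first $q$ copies. Suppose the probability of a nonempty output is at least $1/2$ for each of our targets. Then $\sum_v\mu(v)\Pr[S(v)\ne\emptyset]\ge\mu(C)/2$, where $v$ ranges over those copies. The distribution of $S(v)$ does not depend on $C$, so (14) gives
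$$\mathbb E_C\,\mathbb E_{v\sim C}\,\mathbb E\,\mathrm{err}_C(S(v))\ge\frac1{32q}>\delta.$$
Some target therefore has expected error greater than $\delta$. □

*Remark 2.* For fixed $\varepsilon\le1/2$, Theorems 1 and 2 agree up to a constant wherever both apply. For $1/\ln k<\delta\le1/40$, running INCUT with error $1/\ln k$ leaves a gap of at most $O(\log k)$. The lower bound concerns cliques, and other motifs may admit better bounds.

*Remark 3.* Fix $k$ and $\delta\le1/40$, let $K$ grow, and choose $\phi$ so that $\Psi=1/k$. Then $\phi\to0$, while the required output conductance stays above $1/(2560k)$. Hence an $O(\sqrt\phi)$ guarantee, as in [7], cannot in general be combined with expected error $\delta$ from one seed.

## 7 CONCLUSION

We have shown that a single seed suffices to find, locally, a cluster of low motif conductance lying almost entirely inside an arbitrary low-conductance target. At fixed success probability and expected error $\delta\le\min\{1,1/\ln k\}$, the loss in conductance is $O(k\log K/(\delta\log k))$. For clique motifs, in the range of Theorem 2, no algorithm improves this by more than a constant factor. It remains open whether the same guarantee can be reached in time nearly linear in $K$, and whether the restriction $\delta\le1/\ln k$ can be removed.
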